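\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}_2}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Robust Learning and Privacy via Gaussian Noise:\\ Sharp Bounds for Log-Concave Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best cross-entropy loss of a classifier under attack and the best privacy of a distortion-limited data release are both given by a maximum conditional entropy problem. We solve this problem up to universal constants for squared Euclidean distortion and log-concave features, in every dimension and for arbitrary labels. We show that Gaussian noise of variance $\tau$ per coordinate can be simulated by an adversarial perturbation whose total energy is at most $\tau/2$ times the label information that the noise destroys. Consequently, the penalized cost of robustness lies between $3/4$ and $1$ times that information, and both constants are optimal. Smoothing the Bayes classifier for noisy inputs attains the minimax excess loss within a factor of $5/4$. The simulated Gaussian mechanism attains the optimal distortion within a factor of $18$ at every level of leakage. Among smooth positive densities, the simulation inequality holds exactly for the log-concave ones.
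\end{abstract}

\section{Introduction}

Small, deliberately chosen perturbations can defeat accurate classifiers~\cite{szegedy}. Two main responses have developed. Robust optimization trains against the worst perturbation~\cite{madry,sinha}, while noise injection trains and predicts under random Gaussian perturbations~\cite{lecuyer,cohen}. The first defines the fundamental limit, and the second requires only ordinary supervised learning. We determine how far apart they are when the features are log-concave.

Our starting point is the work of Wang, Aeron, Rakin, Koike-Akino, and Moulin~\cite{wang}. They identify the minimax cross-entropy loss for features $X$ and label $Y$ with a maximum conditional entropy. For squared distortion it reads
\begin{align}\label{eq:hstar}
h^*(\epsilon):=\sup\big\{H(Y|Z):\ P_{Z|X,Y}\text{ with }\E\|X-Z\|^2\le\epsilon\big\}.
\end{align}
The same quantity governs the privacy-utility tradeoff~\cite{rebollo,calmon}. They attribute the cost of robustness to the geometry of the data, evaluate it numerically on a five-letter alphabet, and give an implicit condition for the worst perturbation. This leaves open what the value is for high-dimensional data, which strategies approach it, and which geometric property matters.

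We answer these questions through the Gaussian channel $W_\tau=X+\sqrt{\tau}N$ and the information that it destroys, $\Delta(\tau)=H(Y|W_\tau)-H(Y|X)$. If the marginal law of $X\in\R^d$ is log-concave, then for every label $Y$,
\begin{align*}
\frac34\,\Delta(\tau)\ \le\ \sup_{P_{Z|X,Y}}\Big[H(Y|Z)-H(Y|X)-\frac{\E\|X-Z\|^2}{2\tau}\Big]\ \le\ \Delta(\tau).
\end{align*}
Theorem~\ref{thm:robust} establishes these bounds and shows that neither constant can be improved. The number of classes, their shapes, and the label noise are unrestricted. Gaussian laws, uniform laws on convex bodies, and products of Laplace or logistic laws are all log-concave.

The lower bound must overcome a mismatch of scale, since the noise has energy $\tau d$ while the attacker can afford only about $\tau\Delta(\tau)$. Theorem~\ref{thm:sim} shows that energy $\tau\Delta(\tau)/2$ suffices to do all the damage that the noise does, without changing the distribution of the features. Theorem~\ref{thm:privacy} shows that the same perturbation is an order-optimal privacy mechanism along the entire tradeoff curve. Theorem~\ref{thm:converse} shows that, for smooth positive densities, this energy bound characterizes log-concavity.

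The optimal robust cross-entropy has been computed for binary data sets in~\cite{bhagoji} and given dual and barycentric forms in~\cite{trillos}. First-order expansions for small budgets are developed in~\cite{bartl}. That adversarial error and error under noise are closely related is argued in~\cite{ford} from isoperimetry and experiments. Noise sensitivity is used in~\cite{lv,lmv} to learn robust classifiers under log-concave marginals, and additive Gaussian privacy filters are studied in~\cite{asoodeh}. To our knowledge, no dimension-free two-sided characterization of~\eqref{eq:hstar} for arbitrary labels was known. Our construction uses the heat flow map of Kim and Milman~\cite{km}, in the form given by Klartag and Putterman~\cite{kp}. Appendix~\ref{app:diff} details the relation to these works.

\textbf{Notation:}
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\E\|X\|^2<\infty$. The standard Gaussian vector $N$ is independent of all other variables, and $\gamma_t$ is the law of $\sqrt t N$. For a law $\mu$, we write $\mu_t$ for $\mu*\gamma_t$ and for its density, and $R_\#\mu$ for the image of $\mu$ under a map $R$. The quadratic Wasserstein distance is $\W$. We set $\rho:=P_X$ and $\mu^y:=P_{X|Y=y}$. Log-concave laws may be supported on an affine subspace.

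\section{Robust Machine Learning}

\subsection{Optimal Robust Loss}

Let $Y\in\{1,\dots,m\}$. A decision rule is a measurable conditional distribution $q(y|z)$, and its loss under attack is
\begin{align*}
\mathcal L(q,\epsilon):=\sup\big\{\E[-\log q(Y|Z)]:\ P_{Z|X,Y}\text{ with }\E\|X-Z\|^2\le\epsilon\big\}.
\end{align*}
Cross-entropy is at least conditional entropy, so $\mathcal L(q,\epsilon)\ge h^*(\epsilon)$ for every $q$. This is the only direction of the minimax equality of~\cite{wang} that we need.

The loss $H(Y|X)$ is incurred even without an attacker. We subtract it and define the cost of robustness, in constrained and penalized form, by
\begin{align*}
g(\epsilon):=h^*(\epsilon)-H(Y|X),\qquad
\Phi(\tau):=\sup_{\epsilon\ge0}\Big[g(\epsilon)-\frac{\epsilon}{2\tau}\Big].
\end{align*}
The penalized form corresponds to the training objective of~\cite{sinha}. The function $g$ is nondecreasing with $g(0)=0$. It is also concave, because channels can be mixed and $H(Y|Z)$ is concave in the joint law.

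\subsection{Noise Injection}

The smoothing of a rule $p$ at noise level $\tau>0$ is $p^\tau(y|z):=\E\,p(y|z+\sqrt\tau N)$. The following guarantee holds for every feature distribution. It is a form of the known logarithmic Harnack inequality for the heat kernel; see~\cite{bgl}.

\begin{lemma}[smoothing guarantee]\label{lem:smooth}
For every rule $p$, $\tau>0$, and $\epsilon\ge0$,
\begin{align}\label{eq:cert}
\mathcal L(p^\tau,\epsilon)\le\E[-\log p(Y|W_\tau)]+\frac{\epsilon}{2\tau}.
\end{align}
Moreover, for any joint law of $(X,Y,Z)$, with $Y$ not necessarily discrete,
\begin{align}\label{eq:mi}
I(Y;W_\tau)\le I(Y;Z)+\frac{\E\|X-Z\|^2}{2\tau}.
\end{align}
\end{lemma}

\begin{proof}
Change measure from $\mathcal N(z,\tau I)$ to $\mathcal N(x,\tau I)$ and apply Jensen's inequality to get
\begin{align*}
-\log p^\tau(y|z)\le\E[-\log p(y|x+\sqrt\tau N)]+\frac{\|x-z\|^2}{2\tau}.
\end{align*}
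Averaging over $(X,Y,Z)$ gives~\eqref{eq:cert}. The choice $p=P_{Y|W_\tau}$ gives~\eqref{eq:mi} for finite $Y$. The general case follows by taking the supremum over finite quantizations of $Y$.
\end{proof}

The best excess loss that~\eqref{eq:cert} can guarantee is therefore
\begin{align*}
G(\epsilon):=\inf_{\tau>0}\Big[\Delta(\tau)+\frac{\epsilon}{2\tau}\Big].
\end{align*}

\section{The Privacy-Utility Tradeoff Problem}

In the privacy setting, $Y$ is a sensitive attribute and $Z$ is a released version of $X$. We now allow $Y$ to take values in any Polish space, and set
\begin{align*}
\Delta(\tau):=I(X;Y|W_\tau)=I(X;Y)-I(Y;W_\tau)\in[0,\infty].
\end{align*}
This agrees with the earlier definition for finite $Y$. Note that $I(Y;W_\tau)<\infty$, by~\eqref{eq:mi} with $Z=0$. The least distortion compatible with leakage $\iota$ is
\begin{align*}
D^*(\iota):=\inf\big\{\E\|X-Z\|^2:\ I(Y;Z)\le\iota\big\}.
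\end{align*}
For $Y=X$ this is the distortion-rate function.

Releasing $W_\tau$ itself can be worse than optimal by a factor of order $d$, for instance when $X$ is standard Gaussian and $Y$ depends on one coordinate. We will keep its privacy and remove the unnecessary distortion. The comparison with other mechanisms uses the resampling argument of Blau and Michaeli.

\begin{lemma}[restoring the marginal~\cite{blau}]\label{lem:resample}
For every release $Z$ there is a release $X'$ with law $\rho$ such that $I(Y;X')\le I(Y;Z)$ and $\E\|X-X'\|^2\le2\,\E\|X-Z\|^2$.
\end{lemma}

\begin{proof}
Given $Z$, draw $X'$ from $P_{X|Z}$ independently of $(X,Y)$. Data processing gives the first inequality. The second follows from $\E\|X-X'\|^2=2\,\E\|X-\E[X|Z]\|^2$.
\end{proof}

\section{Main Results -- Equivalence between Worst-Case Perturbation and Gaussian Noise}

For log-concave features, the energy needed to simulate Gaussian noise is controlled by the information that the noise destroys.

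\begin{theorem}\label{thm:sim}
Let $\rho$ be log-concave and $\tau>0$. There is a $1$-Lipschitz map $R_\tau:\R^d\to\R^d$, depending only on $\rho$ and $\tau$, with $R_\tau(W_\tau)\sim\rho$ and the following property. For any $Y$, define $Z_\tau$ by letting $(X,Z_\tau)$, given $Y=y$, be a $\W$-optimal coupling of $\mu^y$ and $(R_\tau)_\#(\mu^y*\gamma_\tau)$. Then $(Z_\tau,Y)$ has the same law as $(R_\tau(W_\tau),Y)$, and
\begin{align}\label{eq:sim}
D_\tau:=\E\|X-Z_\tau\|^2\le\frac\tau2\,\Delta(\tau).
\end{align}
In particular, if $Y$ takes $m$ values, then $D_\tau\le(\tau/2)\log m$ and
\begin{align}\label{eq:key}
g\big(\tau\Delta(\tau)/2\big)\ge\Delta(\tau).
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sim}.
\end{proof}

Any inference about $Y$ from $Z_\tau$ can be reproduced from $W_\tau$. Hence, for every loss function, this attack is at least as harmful to an optimal decision maker as the noise. Since $Z_\tau\sim\rho$, no test based on unlabeled inputs can detect it.

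\begin{theorem}\label{thm:robust}
Let $\rho$ be log-concave and let $Y$ take finitely many values. For all $\tau,\epsilon>0$,
\begin{align}
\tfrac34\,\Delta(\tau)&\le\Phi(\tau)\le\Delta(\tau),\label{eq:pen}\\
\tfrac45\,G(\epsilon)&\le g(\epsilon)\le G(\epsilon).\label{eq:con}
\end{align}
Neither constant in~\eqref{eq:pen} can be improved uniformly in the dimension, even for Gaussian features and binary labels.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:robust}.
\end{proof}

Combining~\eqref{eq:cert} with~\eqref{eq:con} reduces robust learning to ordinary learning on noisy inputs.

\begin{corollary}\label{cor:learn}
In the setting of Theorem~\ref{thm:robust}, suppose that for each $\tau$ a rule $p_\tau$ satisfies $\E[-\log p_\tau(Y|W_\tau)]\le H(Y|W_\tau)+\alpha$. Let $q_\tau$ be its smoothing at level $\tau$. Then, for every $\epsilon>0$,
\begin{align*}
\inf_{\tau>0}\mathcal L(q_\tau,\epsilon)-H(Y|X)\le\frac54\Big[\inf_q\mathcal L(q,\epsilon)-H(Y|X)\Big]+\alpha,
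\end{align*}
where the infimum on the right is over all measurable rules.
\end{corollary}

The learning error $\alpha$ is not amplified. The noise level can be selected by minimizing the right side of~\eqref{eq:cert}, which involves no adversarial examples.

A constant fraction of the optimal entropy gain is a weak guarantee near perfect privacy, and it has no content when $I(X;Y)=\infty$. The next theorem covers these cases by comparing distortions with no slack in the leakage.

\begin{theorem}\label{thm:privacy}
Let $\rho$ be log-concave and let $Y$ be arbitrary. For every $\iota$ with $0<\iota<I(X;Y)$ there is $\tau>0$ with $I(Y;W_\tau)=\iota$. For any such $\tau$, the mechanism of Theorem~\ref{thm:sim} satisfies
\begin{align*}
I(Y;Z_\tau)\le\iota,\qquad D^*(\iota)\le D_\tau\le18\,D^*(\iota).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:privacy}.
\end{proof}

The mechanism also inherits every privacy guarantee of the channel $Y\to W_\tau$ that is preserved by post-processing, including local differential privacy and bounds on any $f$-information. The competing mechanisms in $D^*$ need only meet the mutual information constraint. We do not claim that the constants $4/5$ and $18$ are optimal.

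\subsection{Generalization beyond Log-Concave Features}

With weaker constants, the comparison between robustness and noise only requires concentration of the posterior. A law $\pi$ satisfies Talagrand's inequality $T_2(C)$ if $\W^2(\nu,\pi)\le2C\KL(\nu\|\pi)$ for all $\nu$.

\begin{proposition}\label{prop:general}
Let $\rho$ be arbitrary, let $Y$ be finite, and let $U$ be a discrete variable with $U-X-Y$ a Markov chain. If almost every posterior $P_{X|W_\tau,U}$ satisfies $T_2(\kappa\tau)$, then
\begin{align*}
g\big(2\kappa\tau\Delta(\tau)\big)\ge\Delta(\tau)-I(U;Y|W_\tau).
\end{align*}
If $U$ is constant and one $\kappa>0$ works for all $\tau$, then $G(\epsilon)/(1+\kappa)\le g(\epsilon)\le G(\epsilon)$ for all $\epsilon>0$.
\end{proposition}

\begin{proof}
The attacker generates $(W_\tau,U)$ from $X$. Given $(W_\tau,U,Y)$, it couples $X$ optimally to a variable $Z$ with law $P_{X|W_\tau,U}$. The distortion is at most $2\kappa\tau I(X;Y|W_\tau,U)$, and
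\begin{align*}
I(X;Y|W_\tau,U)=H(Y|W_\tau,U)-H(Y|X)=\Delta(\tau)-I(U;Y|W_\tau).
\end{align*}
Since $Y-(W_\tau,U)-Z$ is a Markov chain, $H(Y|Z)\ge H(Y|W_\tau,U)$, which proves the first claim. The second follows from Lemma~\ref{lem:smooth} and from Lemma~\ref{lem:share} in Appendix~\ref{app:robust} with $c=4\kappa$.
\end{proof}

A $(1/C)$-strongly log-concave law has log-Sobolev constant at most $C$. A perturbation of the log-density with oscillation $b$ multiplies this bound by $e^b$, products preserve it, and it implies $T_2(C)$~\cite{bgl,ov}. Proposition~\ref{prop:general} therefore applies in the following cases.
\begin{itemize}
\item For a density $e^{-V+\psi}$ with $V$ convex and $\sup\psi-\inf\psi\le b$, or a product of any number of such densities, take $\kappa=e^b$.
\item For a smooth positive density with $\nabla^2\log\rho\preceq\lambda I$, and $\lambda\tau<1$, take $\kappa=1/(1-\lambda\tau)$.
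\item For a mixture of log-concave laws with component index $U$, take $\kappa=1$. The correction is at most $H(U|W_\tau)$, so it is small when the components remain distinguishable under noise.
\end{itemize}

Curved data are covered by a change of coordinates. Suppose that $X=F(S)$, where $S$ is log-concave and $a\|s-s'\|\le\|F(s)-F(s')\|\le b\|s-s'\|$ with $a>0$. Kirszbraun's theorem extends $F^{-1}$ to a $(1/a)$-Lipschitz encoder on $\R^d$. Passing attacks through $F$ and through this encoder gives $g_S(\epsilon/b^2)\le g_X(\epsilon)\le g_S(\epsilon/a^2)$, where the subscript indicates the features. By concavity of $g_S$, smoothing after the encoder attains the optimal excess loss within a factor of $\frac54(b/a)^2$.

\section{Implications of the Main Results}

\subsection{Necessity of Log-Concavity}

Some condition on the features is needed for any constant to hold. Let $Y$ be a fair bit and $X=Y\Theta$, with $\Theta$ independent and uniform on the unit sphere. Thresholding $\|Z\|$ at $1/2$ errs with probability at most $4\epsilon$. By Fano's inequality, $g(\epsilon)$ is at most the binary entropy of $4\epsilon$ when $\epsilon\le1/8$. On the other hand, with $\Theta'$ an independent copy of $\Theta$, the $\chi^2$ bound on relative entropy gives
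\begin{align*}
I(Y;W_\tau)\le\tfrac12\KL(\mu^1*\gamma_\tau\|\gamma_\tau)\le\tfrac12\log\E\,e^{\langle\Theta,\Theta'\rangle/\tau}\le\frac1{4d\tau^2}.
\end{align*}
Since $\Delta$ is nondecreasing, $G(\epsilon)\to\log2$ as $d\to\infty$ for every $\epsilon>0$. The ratio $G/g$ is thus unbounded.

For the sharp inequality~\eqref{eq:key}, the required geometry is exactly log-concavity.

\begin{theorem}\label{thm:converse}
Let $\rho$ have a positive $C^\infty$ density on $\R^d$. Then~\eqref{eq:key} holds for every $\tau>0$ and every binary label if and only if $\rho$ is log-concave.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\subsection{Tradeoffs between Robustness and Clean Data Guarantees}

The experiments of~\cite{wang} plot the loss of a fixed rule against the attack budget, and find that flatter curves start higher. Theorem~\ref{thm:robust} quantifies this for guarantees of the form
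\begin{align*}
\mathcal L(q,\epsilon)\le H(Y|X)+a+\frac{\epsilon}{2\tau}\qquad\text{for all }\epsilon\ge0.
\end{align*}
Here $1/(2\tau)$ is the sensitivity to attack, and $a$ is the guaranteed excess loss on clean data. The smoothed posterior achieves $a=\Delta(\tau)$, while every rule must have $a\ge\Phi(\tau)\ge\frac34\Delta(\tau)$. When $0<\Delta(\tau)=O(\tau)$, Appendix~\ref{app:robust} shows that $\Phi(\tau)/\Delta(\tau)\to1$ as $\tau\to0$, so smoothing is then asymptotically optimal.

\subsection{Explicit Form of a Near Worst-Case Perturbation}

The proof of Theorem~\ref{thm:sim} gives an attack that requires no fixed point computation. Given $Y=y$, start at $X+\sqrt aN$ for a small $a>0$. Follow $\dot v=-\frac12\nabla\log\mu^y_t(v)$ from time $a$ to time $\tau$, and then follow $\dot v=-\frac12\nabla\log\rho_t(v)$ back to time $a$. The output is exactly as informative about $Y$ as $W_\tau$. Its root mean square distance from $X$ is at most $\sqrt{ad}+\sqrt{\tau\Delta(\tau)/2}$.

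These equations are the conditional and unconditional probability flows of a diffusion model~\cite{song}. Each can move a point by a distance of order $\sqrt d$, but the two motions nearly cancel. Their velocities differ by $-\frac12\nabla\log P_{Y|W_t}(y|\cdot)$, which is a gradient attack on the Bayes classifier for noise level $t$.

\appendices

\section{Proof of Theorem~\ref{thm:sim}}\label{app:sim}

Throughout this appendix, $\rho$ is log-concave and $\mu$ is any law with finite second moment. Define
\begin{align*}
k(t):=\KL(\mu_t\|\rho_t),\qquad j(t):=\int\|\nabla\log\mu_t-\nabla\log\rho_t\|^2\dif\mu_t,
\end{align*}
with $k(0)=\KL(\mu\|\rho)$. For $t>0$, convexity of relative entropy gives $k(t)\le\W^2(\mu,\rho)/(2t)<\infty$. We use three known facts.

First, let $\pi^\mu_w$ be the posterior of $X$ given $X+\sqrt tN=w$ under the prior $\mu$, and let $m_\mu(w)$ be its mean. Differentiating the Gaussian convolution gives
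\begin{align}\label{eq:tweedie}
\nabla\log\mu_t(w)=\frac{m_\mu(w)-w}{t},\qquad
\nabla^2\log\mu_t(w)=\frac{\operatorname{Cov}(\pi^\mu_w)}{t^2}-\frac It.
\end{align}
In particular, $\int\|\nabla\log\mu_t\|^2\dif\mu_t\le d/t$. Since convolution preserves log-concavity,
\begin{align}\label{eq:hess}
-I/t\preceq\nabla^2\log\rho_t\preceq0.
\end{align}

Second, the mismatched estimation identity of~\cite{verdu}, applied to $\mu_a$ and $\rho_a$ and rewritten with~\eqref{eq:tweedie}, states that
\begin{align}\label{eq:debruijn}
k(a)=\frac12\int_a^\infty j(t)\dif t,\qquad a\ge0.
\end{align}

Third, suppose that a weakly continuous curve of probability laws $\nu_t$, $t\in[a,\tau]$, solves $\partial_t\nu_t+\operatorname{div}(\nu_tv_t)=0$ for a smooth field $v$ with $\int_a^\tau\!\int\|v_t\|\dif\nu_t\dif t<\infty$. Then the solution of $\dot V_t=v_t(V_t)$ with $V_a\sim\nu_a$ exists on $[a,\tau]$ almost surely, and $V_t\sim\nu_t$~\cite[Prop.~8.1.8]{ags}. By the heat equation, this applies to $\nu_t=\mu_t$ and $v_t=-\frac12\nabla\log\mu_t$ whenever $a>0$.

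\begin{lemma}\label{lem:transport}
For each $\tau>0$ there is a $1$-Lipschitz map $R_\tau$, depending only on $\rho$ and $\tau$, such that for every $\mu$,
\begin{align}\label{eq:transport}
\W^2\big(\mu,(R_\tau)_\#\mu_\tau\big)\le\frac\tau2\big[\KL(\mu\|\rho)-\KL(\mu_\tau\|\rho_\tau)\big].
\end{align}
\end{lemma}

\begin{proof}
Fix $a\in(0,\tau)$ and put $b_t:=-\frac12\nabla\log\rho_t$. By~\eqref{eq:hess}, this smooth field is uniformly Lipschitz in space for $t\in[a,\tau]$. It generates diffeomorphisms $T_t$ with $T_a$ the identity. Again by~\eqref{eq:hess},
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\|T_tx-T_tx'\|^2=2\big\langle T_tx-T_tx',\,b_t(T_tx)-b_t(T_tx')\big\rangle\ge0.
\end{align*}
Hence $S^a_t:=T_t^{-1}$ is $1$-Lipschitz. The third fact gives $(S^a_\tau)_\#\rho_\tau=\rho_a$. Differentiating $S^a_t(T_tx)=x$ gives $\partial_tS^a_t+(DS^a_t)b_t=0$.

Now let $V_t\sim\mu_t$ follow the field $v_t=-\frac12\nabla\log\mu_t$. Then
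\begin{align*}
\frac{\mathrm d}{\mathrm dt}S^a_t(V_t)=DS^a_t(V_t)\,\big(v_t(V_t)-b_t(V_t)\big).
\end{align*}
The operator norm of $DS^a_t$ is at most one, so this velocity has mean square at most $j(t)/4$. Since $S^a_a(V_a)=V_a$, the Cauchy--Schwarz inequality and~\eqref{eq:debruijn} give
\begin{align}\label{eq:approx}
\W^2\big(\mu_a,(S^a_\tau)_\#\mu_\tau\big)\le\E\|S^a_\tau(V_\tau)-V_a\|^2\le\frac\tau4\int_a^\tau j(t)\dif t\le\frac\tau2\,[k(0)-k(\tau)].
\end{align}

It remains to let $a\to0$. The maps $S^a_\tau$ are $1$-Lipschitz, and
\begin{align*}
\|S^a_\tau(0)\|\le\int\|x\|\dif\rho_a+\int\|w\|\dif\rho_\tau
\end{align*}
is bounded in $a$. By the Arzel\`a--Ascoli theorem, they converge locally uniformly along some sequence $a_n\to0$ to a $1$-Lipschitz map $R_\tau$. This choice does not involve $\mu$. The bound $\|S^a_\tau(w)\|\le C+\|w\|$ and dominated convergence give convergence in $L^2(\mu_\tau)$. Also, $\W^2(\mu_a,\mu)\le ad$. Passing to the limit in~\eqref{eq:approx} proves~\eqref{eq:transport}.
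\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Taking $\mu=\rho$ in~\eqref{eq:transport} shows that $R_\tau(W_\tau)\sim\rho$. Almost every $\mu^y$ has finite second moment, and the optimal couplings can be chosen measurably in $y$~\cite[Cor.~5.22]{villani}. They therefore define a channel $P_{Z_\tau|X,Y}$ with the stated joint law. Integrate~\eqref{eq:transport}, with $\mu=\mu^y$, against $P_Y$, and use
\begin{align}\label{eq:avg}
I(Y;W_t)=\int\KL(\mu^y_t\|\rho_t)\dif P_Y(y),\qquad t\ge0.
\end{align}
This gives~\eqref{eq:sim}. For finite $Y$, we have $\Delta(\tau)\le\log m$. Data processing gives $H(Y|Z_\tau)\ge H(Y|W_\tau)$, which proves~\eqref{eq:key}.
\end{proof}

The remaining proofs use one more consequence of log-concavity.

\begin{lemma}\label{lem:sublinear}
If $\rho$ is log-concave and $I(X;Y)<\infty$, then $\Delta(t)/t$ is nonincreasing on $(0,\infty)$.
\end{lemma}

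\begin{proof}
By~\eqref{eq:avg}, it suffices to treat $\delta(t):=k(0)-k(t)$ for a single $\mu$ with $k(0)<\infty$. Completing the square, and then using concavity of $\log\rho_t$ and~\eqref{eq:tweedie},
\begin{align*}
\log\int e^{\langle\theta,x\rangle}\dif\pi^\rho_w(x)
=\langle\theta,w\rangle+\frac{t\|\theta\|^2}2+\log\frac{\rho_t(w+t\theta)}{\rho_t(w)}
\le\langle\theta,m_\rho(w)\rangle+\frac{t\|\theta\|^2}2.
\end{align*}
The variational formula for relative entropy, optimized over $\theta$, now yields
\begin{align*}
\KL(\pi^\mu_w\|\pi^\rho_w)\ge\frac{\|m_\mu(w)-m_\rho(w)\|^2}{2t}.
\end{align*}
Average over $w\sim\mu_t$. The left side becomes $\delta(t)$ by the chain rule, and the right side becomes $tj(t)/2$ by~\eqref{eq:tweedie}. By~\eqref{eq:debruijn}, $\delta$ is absolutely continuous with derivative $j/2$. Thus $\delta(t)\ge t\delta'(t)$ almost everywhere, which proves the claim.
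\end{proof}

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

\begin{lemma}\label{lem:share}
Let $Y$ be finite and $c>0$. If $g(c\tau\Delta(\tau)/2)\ge\Delta(\tau)$ for all $\tau>0$, then $g(\epsilon)\ge\frac4{4+c}G(\epsilon)$ for all $\epsilon>0$.
\end{lemma}

\begin{proof}
Write $G=G(\epsilon)$, which we may assume is positive. Choose $\tau$ with $\epsilon/(2\tau)=cG/(4+c)$. The definition of $G$ gives $\Delta(\tau)\ge4G/(4+c)$, so $\epsilon':=c\tau\Delta(\tau)/2\ge\epsilon$. By concavity,
\begin{align*}
g(\epsilon)\ge\frac{\epsilon}{\epsilon'}\,g(\epsilon')\ge\frac{2\epsilon}{c\tau}=\frac{4G}{4+c}.\tag*{\qedhere}
\end{align*}
\end{proof}

\subsection{The Bounds}

Inequality~\eqref{eq:mi} gives $g(\epsilon)\le\Delta(\tau)+\epsilon/(2\tau)$, which proves both upper bounds. The lower bound in~\eqref{eq:con} follows from~\eqref{eq:key} and Lemma~\ref{lem:share} with $c=1$. Applying~\eqref{eq:key} at any noise level $s$ also gives
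\begin{align}\label{eq:family}
\Phi(\tau)\ge\Big(1-\frac s{4\tau}\Big)\Delta(s).
\end{align}
The choice $s=\tau$ completes the proof of~\eqref{eq:pen}.

\subsection{Optimality of the Constant $1$}

Suppose that $0<\Delta(\tau)=O(\tau)$. By Lemma~\ref{lem:sublinear}, $\Delta(\tau)/\tau$ has a finite positive limit as $\tau\to0$. Taking $s=2\tau$ in~\eqref{eq:family} gives
\begin{align*}
\frac{\Phi(\tau)}{\Delta(\tau)}\ge\frac{\Delta(2\tau)}{2\Delta(\tau)}\longrightarrow1.
\end{align*}
An example is $X\sim\mathcal N(0,1)$ with $\Pr[Y=1|X=x]=1/(1+e^{-x})$. Here $\Delta(\tau)>0$, since $X$ is not a function of $W_\tau$. Bernoulli laws whose log-odds differ by $u$ have relative entropy at most $u^2/8$. Applying the clean posterior to $W_\tau$ therefore shows that $\Delta(\tau)\le\tau/8$.

\subsection{Optimality of the Constant $3/4$}

Averaging the bounds $g(\epsilon)\le I(X;Y)$ and $g(\epsilon)\le\Delta(\tau/2)+\epsilon/\tau$ gives
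\begin{align}\label{eq:upper}
\Phi(\tau)\le\tfrac12\big[I(X;Y)+\Delta(\tau/2)\big].
\end{align}
We need a label whose information decays almost linearly and is exhausted at noise level $\tau$. A random code has this behavior, by the soft covering argument of~\cite{wyner,hou}.

Let $\rho=\mathcal N(0,2I_d)$ and $C(s):=\frac12\log\frac{2+s}{1+s}$. Fix $\tau$, put $M:=\lceil e^{dC(\tau)}\rceil$, and draw $c_1,\dots,c_M$ independently from $\mathcal N(0,I_d)$. Define
\begin{align*}
\mu:=\frac1M\sum_{i=1}^M\mathcal N(c_i,I_d),\qquad k(s):=\KL(\mu_s\|\rho_s).
\end{align*}
We claim that, for each fixed $s\in[0,\tau]$,
\begin{align}\label{eq:code}
\E\big|k(s)-d\,[C(s)-C(\tau)]\big|=O(\sqrt d).
\end{align}

The differential entropy of $\mu_s$ is at most $\log M+\frac d2\log(2\pi e(1+s))$. With $\xi:=M^{-1}\sum_i\|c_i\|^2-d$, this gives
\begin{align}\label{eq:codelow}
k(s)\ge dC(s)-\log M+\frac{\xi}{2(2+s)},\qquad \E|\xi|\le\sqrt{2d}.
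\end{align}

For an upper bound, let $\ell(c,w):=\log[\gamma_{1+s}(w-c)/\gamma_{2+s}(w)]$ and $V:=c_1+\sqrt{1+s}\,N$. For $i\ne1$ we have $\E[e^{\ell(c_i,V)}\,|\,c_1,V]=1$. Symmetry and Jensen's inequality give
\begin{align*}
\E\,k(s)=\E\log\Big(\frac1M\sum_ie^{\ell(c_i,V)}\Big)
\le\E\log\Big(1+\frac{e^{\ell(c_1,V)}}M\Big)
\le\log2+\E\big(\ell(c_1,V)-\log M\big)_+.
\end{align*}
The variable $\ell(c_1,V)$ is a sum of $d$ independent, identically distributed terms with mean $C(s)\ge C(\tau)$ and finite variance. Hence $\E\,k(s)\le d[C(s)-C(\tau)]+O(\sqrt d)$. The difference in~\eqref{eq:code} thus has mean at most $O(\sqrt d)$, and by~\eqref{eq:codelow} so does its negative part. This proves~\eqref{eq:code}.

For each $d$, fix a codebook for which the difference in~\eqref{eq:code} is $O(\sqrt d)$ at all three of $s=0,\tau/2,\tau$. The density $\mathrm d\mu/\mathrm d\rho$ is bounded. For small $p>0$ we may therefore define a binary label by $\Pr[Y=1|X=x]=p\,(\mathrm d\mu/\mathrm d\rho)(x)$. The class laws are $\mu$ and $(\rho-p\mu)/(1-p)$. The latter has $\chi^2$-divergence $O(p^2)$ from $\rho$, so~\eqref{eq:avg} gives $I(Y;W_s)=p\,k(s)+O(p^2)$.

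Divide~\eqref{eq:upper} by $\Delta(\tau)$, let $p\to0$, and then let $d\to\infty$. The resulting upper bound on $\Phi(\tau)/\Delta(\tau)$ is
\begin{align*}
\frac12+\frac12\cdot\frac{C(0)-C(\tau/2)}{C(0)-C(\tau)},
\end{align*}
which tends to $3/4$ as $\tau\to0$. Rescaling $X$ moves this example, and the previous one, to any prescribed noise level. \hfill$\square$

\section{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}

\begin{proof}
By~\eqref{eq:debruijn} and~\eqref{eq:avg}, the function $\tau\mapsto I(Y;W_\tau)$ is continuous on $(0,\infty)$, with limits $I(X;Y)$ at zero and $0$ at infinity. Fix $\tau$ with $I(Y;W_\tau)=\iota$. Data processing gives $I(Y;Z_\tau)\le\iota$, and hence $D^*(\iota)\le D_\tau$.

The bound~\eqref{eq:sim} may be infinite here. We will instead apply it to the output of a competing mechanism, after showing that noise removes little information from that output.

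Let $Z$ be any release with $I(Y;Z)\le\iota$ and finite distortion $D$. Let $X'$ be given by Lemma~\ref{lem:resample}, so that $X'\sim\rho$, $I(Y;X')\le\iota$, and $r^2:=\E\|X-X'\|^2\le2D$. Put
\begin{align*}
\nu^y:=P_{X'|Y=y},\qquad\widetilde\Delta(t):=I(Y;X')-I(Y;X'+\sqrt tN).
\end{align*}
Take a fresh standard Gaussian $N'$. Apply~\eqref{eq:mi} with noise level $\tau/2$ to the pair $X+\sqrt{\tau/2}\,N'$ and $X'+\sqrt{\tau/2}\,N'$. This gives
\begin{align*}
I(Y;X')\le\iota=I(Y;W_\tau)\le I\big(Y;X'+\sqrt{\tau/2}\,N'\big)+\frac{r^2}\tau.
\end{align*}
Thus $\widetilde\Delta(\tau/2)\le r^2/\tau$. Since $X'$ is log-concave, Lemma~\ref{lem:sublinear} gives $\widetilde\Delta(\tau)\le2r^2/\tau$.

Write $K\mu:=(R_\tau)_\#\mu_\tau$. Because $X'$ has the same law as $X$, Theorem~\ref{thm:sim} applies to $(X',Y)$ with the same map $R_\tau$, and gives
\begin{align}\label{eq:middle}
\int\W^2(\nu^y,K\nu^y)\dif P_Y(y)\le\frac\tau2\,\widetilde\Delta(\tau)\le r^2.
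\end{align}
Neither Gaussian convolution nor a $1$-Lipschitz map increases $\W$. Therefore
\begin{align*}
\W(\mu^y,K\mu^y)&\le\W(\mu^y,\nu^y)+\W(\nu^y,K\nu^y)+\W(K\nu^y,K\mu^y)\\
&\le2\,\W(\mu^y,\nu^y)+\W(\nu^y,K\nu^y).
\end{align*}
The coupling $(X,X')$ shows that $\int\W^2(\mu^y,\nu^y)\dif P_Y\le r^2$. Taking $L^2(P_Y)$ norms and using~\eqref{eq:middle}, we get $\sqrt{D_\tau}\le3r$. Hence $D_\tau\le18D$, and the infimum over $Z$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\begin{proof}
Sufficiency is part of Theorem~\ref{thm:sim}. For necessity, we test~\eqref{eq:key} on weakly informative labels and then expand in $\tau$. Functions without an argument are evaluated at $X$. For $f\in C_c^\infty(\R^d)$, define
\begin{align*}
Q_\tau(f)&:=\E\Var(f(X)\,|\,W_\tau),\\
Lf&:=\tr\nabla^2f+\langle\nabla\log\rho,\nabla f\rangle,\\
B(f)&:=\E\big[\nabla f^{\top}(\nabla^2\log\rho)\nabla f\big].
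\end{align*}

\emph{Step 1: weak labels.}
Fix $\tau$ and $f,h\in C_c^\infty(\R^d)$. For small $\delta>0$ and $y\in\{-1,1\}$, let
\begin{align*}
P_{Y|X}(y|x)=\frac{1+\delta yf(x)}2,\qquad q(y|z)=\frac{1+\delta yh(z)}2.
\end{align*}
Expanding in $\delta$ gives $\Delta(\tau)=\frac{\delta^2}2Q_\tau(f)+O(\delta^4)$ and
\begin{align*}
\E[-\log q(Y|X)]=H(Y|X)+\frac{\delta^2}2\E(f-h)^2+O(\delta^3).
\end{align*}
The function $-\log q(y|\cdot)$ has gradient $-\delta y\nabla h+O(\delta^2)$ and Hessian $O(\delta)$, uniformly in space. Put $\epsilon:=\tau\Delta(\tau)/2=O(\delta^2)$. By~\eqref{eq:key}, Taylor's formula, and the Cauchy--Schwarz inequality,
\begin{align*}
\Delta(\tau)\le\mathcal L(q,\epsilon)-H(Y|X)\le\frac{\delta^2}2\E(f-h)^2+\delta\sqrt{\epsilon\,\E\|\nabla h\|^2}+O(\delta^3).
\end{align*}
The square root term is at most $\frac12\Delta(\tau)+\frac14\delta^2\tau\E\|\nabla h\|^2$. Dividing by $\delta^2$ and letting $\delta\to0$, we obtain
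\begin{align}\label{eq:linear}
Q_\tau(f)\le2\,\E(f-h)^2+\tau\,\E\|\nabla h\|^2.
\end{align}

\emph{Step 2: expansion in $\tau$.}
We show that, for fixed $f\in C_c^\infty(\R^d)$,
\begin{align}\label{eq:expand}
Q_\tau(f)=\tau\,\E\|\nabla f\|^2-\frac{\tau^2}2\E(Lf)^2+\frac{\tau^2}2B(f)+O(\tau^3).
\end{align}
Let $e(w):=\E[f(X)|W_\tau=w]-f(w)$ and $u:=\tr\nabla^2f$. By orthogonality,
\begin{align*}
Q_\tau(f)=\E\big(f(W_\tau)-f(X)\big)^2-\E\,e(W_\tau)^2.
\end{align*}
Taylor's formula and the Gaussian moments give, with $\|\cdot\|_F$ the Frobenius norm,
\begin{align*}
\E\big(f(W_\tau)-f(X)\big)^2=\tau\,\E\|\nabla f\|^2+\tau^2\,\E\Big[\tfrac12\|\nabla^2f\|_F^2+\tfrac14u^2+\langle\nabla f,\nabla u\rangle\Big]+O(\tau^3).
\end{align*}

Let $A$ be a closed ball containing the unit neighborhood of the support of $f$. For both $\varphi=\rho$ and $\varphi=f\rho$, we have $\varphi*\gamma_\tau=\varphi+\frac\tau2\tr\nabla^2\varphi+O(\tau^2)$ uniformly on $A$. Since $\rho$ is bounded away from zero there, $e=\tau(Lf-u/2)+O(\tau^2)$ on $A$. The contribution to $\E\,e(W_\tau)^2$ from outside $A$ is at most $\sup f^2\cdot\Pr[\sqrt\tau\|N\|\ge1]=O(\tau^3)$. Thus
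\begin{align*}
\E\,e(W_\tau)^2=\tau^2\,\E(Lf-u/2)^2+O(\tau^3).
\end{align*}
Integration by parts gives $\E\langle\nabla f,\nabla u\rangle=-\E[uLf]$. The coefficient of $\tau^2$ in $Q_\tau(f)$ is therefore $\frac12\E\|\nabla^2f\|_F^2-\E(Lf)^2$. Bochner's identity $\E\|\nabla^2f\|_F^2=\E(Lf)^2+B(f)$, see~\cite{bgl}, now gives~\eqref{eq:expand}.

\emph{Step 3: curvature.}
Fix $h$ and take $f=h-\frac\tau2Lh$ in~\eqref{eq:linear}. Since $Q_\tau$ is a quadratic form, \eqref{eq:expand} holds uniformly on bounded subsets of the span of $h$ and $Lh$. Using $\E\langle\nabla h,\nabla Lh\rangle=-\E(Lh)^2$, the left side of~\eqref{eq:linear} equals
\begin{align*}
\tau\,\E\|\nabla h\|^2+\frac{\tau^2}2\E(Lh)^2+\frac{\tau^2}2B(h)+O(\tau^3).
\end{align*}
The right side equals the first two of these terms. Letting $\tau\to0$ shows that $B(h)\le0$.

Finally, take $h(x)=n^{-1}\chi(x)\sin(n\langle\theta,x\rangle)$ with $\chi\in C_c^\infty(\R^d)$ and $\theta\ne0$. As $n\to\infty$, the Riemann--Lebesgue lemma gives
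\begin{align*}
B(h)\to\tfrac12\E\big[\chi^2\,\theta^\top(\nabla^2\log\rho)\theta\big].
\end{align*}
This limit is nonpositive for all $\chi$ and $\theta$, so $\nabla^2\log\rho\preceq0$ everywhere.
\end{proof}

\section{Differences versus Earlier Heat Flow and Noise Sensitivity Results}\label{app:diff}

The existence of a contraction from $\rho*\gamma_\tau$ to a log-concave $\rho$ is Theorem~1.2 of~\cite{kp}, proved there with the flow of~\cite{km} in order to compare Poincar\'e constants. Lemma~\ref{lem:transport} adds a bound on how far noise followed by that map moves every other law $\mu$. The method of bounding Wasserstein speed by entropy dissipation comes from~\cite{ov} and from Kuwada's lemma~\cite{gko}, where the reference measure is stationary. Here the reference measure moves, and the contraction cancels its dimension-dependent motion. Lemma~\ref{lem:sublinear} is included for completeness. It is a weak form of the monotonicity of relative Fisher information in~\cite{wibisono}.

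The relation between noise sensitivity and the boundary measure of a set goes back to Ledoux~\cite{ledoux}, with a converse by smoothing in~\cite{neeman}. In robust learning, \cite{lv} converts low noise sensitivity into small boundary volume when learning halfspaces. The work~\cite{lmv} uses Ornstein--Uhlenbeck and posterior smoothing to learn robust classifiers agnostically under Gaussian and strongly log-concave marginals. Posterior resampling is also the operation behind Proposition~\ref{prop:general}.

Those works address robust classification error and computational efficiency. Our results concern the information-theoretic problem~\eqref{eq:hstar}, for which they give the optimal comparison constants, a matching privacy mechanism, and a geometric converse. They are specific to expected squared Euclidean distortion, and they do not bound the cost of learning $P_{Y|W_\tau}$.

\end{document}
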